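\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem*{remark*}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\m}{\mathcal}
\newcommand{\Rff}{R_{\mathrm{ff}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Reversible Dynamical Sources: Exactly Optimal Coding with Feedforward and a Closed-Form Isomorphism of Bernoulli Shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coding theorems show that the rate-distortion function can be approached. We show that with feedforward it is attained. For every stationary ergodic source and single-letter distortion measure over finite alphabets, and every feasible distortion level requiring a positive rate, a deterministic stationary code meets the feedforward rate-distortion function with equality. Its message stream is i.i.d., with any prescribed finite law of that entropy. For memoryless sources the code is given by explicit piecewise affine maps of the unit interval. In the lossless memoryless case the construction reduces to a one-line recursion, which is a finitary isomorphism between any two finite-alphabet Bernoulli shifts of equal entropy. This isomorphism is causal and its inverse is anticausal. Both coding lengths have tail $O(n^{-1/2})$, the best possible order when the informational variances differ.
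\end{abstract}

\section{Introduction}

An information source can be viewed as the sequence of digits of a random point in the unit interval, a view that underlies arithmetic coding \cite{vallee}. Shayevitz \cite{shayevitz} carried this view over to lossy coding with \emph{feedforward}, where the decoder learns each source symbol right after reproducing it. He modeled a memoryless source by a dynamical system built on the posterior matching kernel \cite{pm}, and obtained block codes approaching the rate-distortion function by quantizing one coordinate of the initial state. Sources with memory were left open. The dynamical system itself is stationary and has exactly the optimal statistics. The block length and the excess rate come from describing its state only once. In this paper we instead write one message symbol into the state at every step, at exactly the rate at which the dynamics consumes information.

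The setting is as follows. A \emph{stationary feedforward code} for a stationary source $Y=(Y_k)_{k\in\mathbb Z}$ consists of a finite-alphabet message process $A$, which is a time-invariant measurable function of $Y$, and a decoder
\[
X_k=f(A_{\le k},Y_{<k}).
\]
No randomization is allowed. The rate is the entropy rate $\m H(A)$ and the distortion is $\E\,d(X_0,Y_0)$. As with block codes, distortion at most $D$ requires rate at least $\Rff(D)$, the feedforward rate-distortion function. We prove that for ergodic sources and finite alphabets, equality is attained whenever $0<\Rff(D)<\infty$ (Theorem~\ref{th:erg}). Without feedforward this fails even for fair coin flips. For general sources the proof gives existence only. For memoryless sources the code is explicit, and the encoder uses only present and future source symbols (Theorem~\ref{th:mem}).

Even the lossless case is of interest, since an invertible stationary code between memoryless sources of equal entropy is an isomorphism of Bernoulli shifts. Let $p,q$ be finite positive probability vectors with $H(p)=H(q)$. List $p$ in increasing order and $q$ in decreasing order, and put $F_p(a)=\sum_{a'<a}p(a')$. We show in Theorem~\ref{th:iso} that the recursion
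\begin{equation}\label{eq:main}
F_p(A_k)+p(A_k)\,\Theta_k\;=\;F_q(B_k)+q(B_k)\,\Theta_{k+1},\qquad \Theta_k\in[0,1),
\end{equation}
is such an isomorphism. Run forward, it determines $B_k$ from finitely many of $A_k,A_{k-1},\dots$, whatever the initial state. Run backward, it determines $A_k$ from finitely many of $B_k,B_{k+1},\dots$. In either direction more than $n$ symbols are needed with probability $O(n^{-1/2})$.

Feedforward was introduced by Weissman and Merhav \cite{wm}. Its rate-distortion function for sources with memory was studied in \cite{vp,np}, and a low-complexity scheme for memoryless sources appears in \cite{mw}. These results are asymptotic. Stationary codes without feedforward are discussed in \cite{mgl}. On the lossless side, Ornstein \cite{ornstein} proved that Bernoulli shifts of equal entropy are isomorphic. Keane and Smorodinsky \cite{ks} made the isomorphism finitary, Ornstein and Weiss \cite{ow} studied causal codings, and del Junco \cite{dj1,dj2} obtained finitary causal codes under a restriction on the number of symbols. All these constructions go through infinitely many stages of approximation or matching. Simple rules were known for special pairs, beginning with Meshalkin \cite{mesh,bh}. Harvey and Peres \cite{hp} showed that if $\Var\log p(A_0)\ne\Var\log q(B_0)$, then the coding length $L$ of any finitary code between the two shifts satisfies $\liminf n^{-1/2}\,\E\min(L,n)>0$. The order of our tail bound is therefore optimal for such pairs; see \cite{gabor} for recent work on coding lengths. The contribution of Theorem~\ref{th:iso} is that a single formula covers all pairs, and is at once causal, anticausally invertible and finitary with this tail.

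Using a number as a stack of symbols is the idea behind asymmetric numeral systems \cite{duda} and their use in bits-back coding \cite{bb}. Our task is to show that the stack forgets its initial content although, on average, it neither grows nor shrinks. In dynamical terms the Lyapunov exponent is zero and the maps are discontinuous. Homburg and Kalle \cite{hk} analyzed this regime for a family of affine maps whose log-derivative is a random walk with independent steps. Here the steps depend on the state. Our main tool, Lemma~\ref{lem:key}, controls the discontinuities by time reversal and needs no arithmetic assumption on the probabilities.

\section{Preliminaries}

Logarithms are to base 2, and $h_b$ is the binary entropy function. Alphabets are ordered, and are finite except for one auxiliary alphabet in Section~\ref{sec:memory}. Functions of processes are measurable, time-invariant and defined up to null sets. A function is \emph{finitary} if its value is almost surely determined after reading finitely many input symbols. We write $\m I=[0,1)$. Unless stated otherwise, an \emph{interval} is a nonempty set $[s,t)\subseteq\m I$, and derivatives are right derivatives.

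A probability vector $p$ partitions $\m I$ into \emph{cells} $\Pi^p_a=[F_p(a),F_p(a)+p(a))$. Let $\psi^p_a(\theta)=F_p(a)+p(a)\theta$. For $v\in\Pi^p_a$ let $\sigma_p(v)=a$ and $\rho_p(v)=(\psi^p_a)^{-1}(v)$. If $A\sim p$ and a uniform $\Theta$ are independent, then $\psi^p_A(\Theta)$ is uniform. Conversely, $(\sigma_p,\rho_p)$ splits a uniform variable into such a pair.

A \emph{reversible dynamical source} $\m S$ is a finite set of \emph{branches}. Each branch $e$ has the following components:
\begin{itemize}
\item an increasing affine bijection $f_e$, of slope $s_e$, from an interval $\dom e$ onto an interval $\im e$;
\item a forward weight $u_e>0$ and a backward weight $v_e>0$.
\end{itemize}
We require that
\begin{equation}\label{eq:rev}
s_e=\frac{u_e}{v_e},\qquad \sum_{e:\,\theta\in\dom e}u_e=\sum_{e:\,\theta\in\im e}v_e=1\quad\text{for all }\theta\in\m I .
\end{equation}
The source defines a Markov chain. From the state $\Theta_k$ it chooses $E_k=e$ with probability $u_e$ among the branches defined at $\Theta_k$, and moves to $\Theta_{k+1}=f_e(\Theta_k)$. We write $\Prob_\theta,\E_\theta$ for the chain started at $\theta$.

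If $\Theta_k$ is uniform, then by \eqref{eq:rev} the pair $(E_k,\Theta_{k+1})$ has density $v_e\mathbf 1\{\theta\in\im e\}$. So there is a stationary process $(\Theta_k,E_k)_{k\in\mathbb Z}$ with uniform states, for which we write $\Prob,\E$. Read backward, it is the chain of the \emph{reversed source} $\m S^*$, which has maps $f_e^{-1}$ and the two weights interchanged. Quantities that refer to $\m S^*$ carry a star. The \emph{exponent} of $\m S$ is $\lambda=\E\log s_{E_0}$, and $\lambda^*=-\lambda$.

For a word $w=e_1\cdots e_n$ let $f_w=f_{e_n}\circ\cdots\circ f_{e_1}$, with its natural domain $\dom w$ and image $\im w$. We consider only words with nonempty domain. The numbers $s_w,u_w,v_w$ are the corresponding products, and the empty word is the identity on $\m I$. Define
\[
\Lambda_t=s_{E_0}\cdots s_{E_{t-1}},\qquad M_t=\max_{0\le j\le t}\Lambda_j,\qquad \tau_K=\min\{t:\Lambda_t\ge K\},
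\]
and, for an interval $J$,
\[
\Gamma_n=\sup_\theta\E_\theta\min(\tau_2,n),\qquad G_n(J)=\sum_{|w|<n,\ J\subseteq\dom w}u_w .
\]
Thus $\Gamma_n$ measures how long an infinitesimal interval can avoid doubling, and $G_n(J)$ measures how long the actual interval $J$ avoids being cut between branches. By the strong Markov property,
\begin{equation}\label{eq:sub}
\E_\theta\min(\tau_{2^j},n)\le j\,\Gamma_n .
\end{equation}
Call $\m S$ \emph{stretchable} if, for some $m$, every $\theta$ lies in the domain of a word of length at most $m$ and slope at least $2$.

\begin{lemma}\label{lem:occ}
Let $\m S$ be stretchable and $K\ge1$. There is a constant $C_K$ such that for every initial law, every integer $i\ge0$ and every $n\le\infty$, the expected number of times $t<n$ with
\[
2^i\le M_t<2^{i+1}\quad\text{and}\quad\Lambda_t\ge M_t/K
\]
is at most $C_K$ times the probability that $M_n\ge2^i$.
\end{lemma}
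\begin{proof}
Let $\ell=m\lceil\log 2K\rceil$ and $\pi=(\min_e u_e)^\ell$. At any counted time, with conditional probability at least $\pi$ the slope is multiplied by at least $2K$ within $\ell$ steps. From then on no time is counted. So the count $N$ satisfies $\Pr(N>j\ell)\le(1-\pi)^j\Pr(N>0)$, and we may take $C_K=\ell/\pi$.
\end{proof}

The next lemma passes from infinitesimal intervals to actual ones.

\begin{lemma}\label{lem:key}
If $\m S^*$ is stretchable, there is a finite list of intervals $J_i$ such that $\Gamma_n\le2\sum_iG_n(J_i)$ for all $n$.
\end{lemma}
\begin{proof}
Call a word \emph{tame} if all its prefixes, itself included, have slope less than $2$. Call it \emph{cutting} if it is empty or if deleting its last letter enlarges its domain. For tame $w$ put $c(w)=\lceil\log(2/s_w)\rceil\ge1$. We claim that
\begin{equation}\label{eq:cut}
\sum_{w\text{ tame and cutting}}u_w\,c(w)<\infty .
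\end{equation}
If $w=w'e$ is tame and cutting, then $w'$ is tame and $\im w'$ contains an endpoint of $\dom e$. Also $u_wc(w)$ is at most a constant times $u_{w'}c(w')$. As there are finitely many branches, it suffices to show that for each fixed $z\in\m I$ the sum of $u_wc(w)$ over tame words with $z\in\im w$ is finite.

Start the chain of $\m S^*$ at $z$. If $z\in\im w$ and $|w|=t$, the chain reads $w$ backward with probability $v_w=u_w/s_w$. In that case $\Lambda^*_t=1/s_w$, and the prefixes of $w$ have slopes $\Lambda^*_j/\Lambda^*_t$, $0\le j\le t$. So $w$ is tame exactly when $\Lambda^*_t>M^*_t/2$, and the sum in question equals
\[
\E^*_z\sum_{t\ge0}\mathbf 1\{\Lambda^*_t>M^*_t/2\}\,\frac{\lceil\log2\Lambda^*_t\rceil}{\Lambda^*_t}
\;\le\;C_2\sum_{i\ge0}(i+2)\,2^{1-i}<\infty,
\]
by Lemma~\ref{lem:occ}. This proves \eqref{eq:cut}.

Now $\Gamma_n$ is at most the total forward weight of all tame words of length less than $n$. Write such a word as $ww''$, where $w$ is its longest cutting prefix. Then $\im w\subseteq\dom w''$, so for given $w$ the possible $w''$ have total weight at most $G_n(\im w)$. They are also all defined at any one point of $\im w$, and their prefixes have slope less than $2/s_w\le2^{c(w)}$. By \eqref{eq:sub}, their total weight is at most $c(w)\Gamma_n$ as well. Hence
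\[
\Gamma_n\le\sum_{w\text{ tame and cutting}}u_w\min\{G_n(\im w),\,c(w)\Gamma_n\}.
\]
Choose a finite set $W$ of tame cutting words such that the terms of \eqref{eq:cut} outside $W$ sum to at most $1/2$. This set does not depend on $n$. We get $\Gamma_n\le\sum_{w\in W}G_n(\im w)+\Gamma_n/2$, and $\Gamma_n\le n$ is finite.
\end{proof}

\begin{lemma}\label{lem:long}
Let $\m S^*$ be stretchable, and let $J_i$ be as in Lemma~\ref{lem:key}.
\begin{enumerate}[(a)]
\item If $\lambda\le0$, then $G_\infty(J_i)=\infty$ for some $i$.
\item If $\m S$ is also stretchable and $\E\log M_n=O(\sqrt n)$, then $\sum_iG_n(J_i)\ge c\sqrt n$ for some $c>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Otherwise $\Gamma_n$ is bounded, and \eqref{eq:sub} gives $\E\tau_{2^j}=O(j)$. By Fatou's lemma, $\liminf\tau_{2^j}/j<\infty$ almost surely. Then $\lim t^{-1}\log\Lambda_t$ is almost surely positive. By the ergodic theorem this limit exists and has mean $\lambda\le0$, a contradiction.

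(b) If a word is defined on all of $J$, its prefixes have slope at most $K=1/|J|$. Using stationarity and then Lemma~\ref{lem:occ},
\[
|J|\,G^*_n(J)\le\sum_{t<n}\Prob(M^*_t\le K)=\sum_{t<n}\Prob(\Lambda_t\ge M_t/K)\le C_K(1+\E\log M_n).
\]
So Lemma~\ref{lem:key}, applied to $\m S^*$, gives $\Gamma^*_n=O(\sqrt n)$.

Next we split the path at its maximum, as in the Wiener--Hopf factorization. If $\Lambda_k=M_t$ with $0\le k\le t$, then from time $k$ the slope doubles neither in $t-k$ forward steps nor in $k$ backward steps. Past and future are independent given $\Theta_k$, so
\[
1\le\sum_{k=0}^t\int_0^1\Prob^*_\theta(\tau^*_2>k)\,\Prob_\theta(\tau_2>t-k)\,d\theta .
\]
Summing over $t<n$ gives $n\le\Gamma^*_n\Gamma_n$. So $\Gamma_n$ is at least of order $\sqrt n$, and Lemma~\ref{lem:key} completes the proof.
\end{proof}

A word is \emph{full} if its domain is $\m I$. Prefixes and concatenations of full words are full. Call $\m S$ \emph{anchored} if the following two conditions hold.
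\begin{enumerate}[({A}1)]
\item Some branch is the map $\theta\mapsto s\theta$ on all of $\m I$, with $s<1$.
\item Some set of branches has images that partition $\m I$, and their inverses form a map $g=\rho_r\circ\omega$, where $r$ is a finite probability vector and $\omega:\m I\to\m I$ is continuous and increasing. Moreover, for some $m$, every $\theta$ has $(g^j)'(\theta)\ge2$ for some $j\le m$.
\end{enumerate}
In particular, (A2) makes $\m S^*$ stretchable.

\begin{lemma}\label{lem:renew}
Let $\m S$ be anchored with $\lambda\le0$. Let $L$ be the least $k\ge1$ for which $E_{-k}\cdots E_{-1}$ is full.
\begin{enumerate}[(a)]
\item Almost surely $E_{-k}\cdots E_{-1}$ is full for infinitely many $k$, and the images of these words shrink to $\Theta_0$. The stationary process is ergodic.
\item If in addition $\m S$ is stretchable and $\E\log M_n=O(\sqrt n)$, then $\Prob(L>n)=O(n^{-1/2})$.
\end{enumerate}
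\end{lemma}
\begin{proof}
We first show that every interval $J$ contains the image of a full word. By (A2), $\min_\theta(g^j)'(\theta)\to\infty$, so some iterate of $g$ is discontinuous on $J$. Since $g$ vanishes at each of its discontinuities, $g^j(z)=0$ for some $z\in J$ and some $j$. So some word maps $0$ to $z$, and therefore maps some $[0,\delta)$ into $J$. Preceding it by enough copies of the branch in (A1) gives a full word $w$ with $\im w\subseteq J$. For this word,
\[
u_wG_n(J)\le G_{n+|w|}(\m I)\le G_n(\m I)+|w| .
\]
By Lemma~\ref{lem:long}, $G_n(\m I)\to\infty$, and in case (b) it grows at least as a constant times $\sqrt n$.

Let $\m F_k$ be the event that $E_{-k}\cdots E_{-1}$ is full. Given the process up to $\Theta_{-k}$, its probability is the total weight of the full words of length $k$. It is thus independent of $E_{<-k}$, and $\sum_{k=0}^{n-1}\Prob(\m F_k)=G_n(\m I)$. Intersect $\m F_k$ with the event that none of $E_{-k-j}\cdots E_{-k-1}$, $1\le j\le n$, is full. For $0\le k<n$ these intersections are disjoint, because prefixes of full words are full. Hence
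\[
\Prob(L>n)\,G_n(\m I)\le1 .
\]
This proves (b) and shows that $L<\infty$. By stationarity and concatenation, infinitely many $\m F_k$ occur.

On $\m F_k$ all prefixes of $E_{-k}\cdots E_{-1}$ have slope at most $1$, so $\Lambda^*_k=M^*_k$. By Lemma~\ref{lem:occ} for $\m S^*$, we have $\Lambda^*_k\to\infty$ along these $k$. The images have length $1/\Lambda^*_k$, so they shrink to $\Theta_0$.

Finally, by the Markov property an invariant event coincides almost surely with $\{\Theta_{-k}\in U\}$, for one Borel set $U$ and all $k$. Given that $E_{-k}\cdots E_{-1}$ equals a particular full word, $\Theta_{-k}$ is uniform. So the conditional probability of the event given $E_{-k},\dots,E_{-1}$ equals $|U|$ infinitely often. It also converges to the indicator of the event, since $E_{<0}$ determines $\Theta_0$. Hence $|U|\in\{0,1\}$.
\end{proof}

\section{Lossless Coding}

Let $p,q$ be finite positive probability vectors. The recursion \eqref{eq:main} is a reversible dynamical source $\m S(p,q)$. Its branches are the pairs $e=(a,b)$ whose cells intersect, with
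\[
f_e=(\psi^q_b)^{-1}\circ\psi^p_a,\qquad u_e=p(a),\qquad v_e=q(b).
\]
Write $E_k=(A_k,B_k)$. The forward chain draws $A_k\sim p$ whatever its state, and the backward chain draws $B_k\sim q$ whatever its state. So in the stationary process $A$ is i.i.d.-$p$ and $B$ is i.i.d.-$q$, and $\lambda=H(q)-H(p)$. We use two conditions on the cells.
\begin{itemize}
\item[(L)] Some cell of $p$ is strictly contained in a cell of $q$ with the same left endpoint.
\item[(R)] Some cell of $q$ is strictly contained in a cell of $p$ with the same right endpoint.
\end{itemize}
These can be arranged by ordering the alphabets. Indeed $\min p\le2^{-H(p)}\le\max p$, with both inequalities strict unless $p$ is uniform. List $p$ in increasing order and $q$ in decreasing order. If $H(p)>H(q)$, the first cells give (L). If $H(p)=H(q)$, the first and last cells give (L) and (R), unless both vectors are uniform. In that case \eqref{eq:main} is simply the identity code.

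\begin{lemma}\label{lem:L}
Under (L), the source $\m S(p,q)$ is anchored.
\end{lemma}
\begin{proof}
Let $\Pi^p_a\subset\Pi^q_b$ be the cells in (L). The branch $(a,b)$ satisfies (A1). For (A2) take $g=\rho_p\circ\psi^q_b$. Put $\theta_k=g^k(\theta)$, $d_k=(g^k)'(\theta)$ and $a_k=\sigma_p(\psi^q_b(\theta_k))$. Then
\[
q(b)\,\theta_k=t_k+p(a_k)\,\theta_{k+1},
\]
where $t_k=0$ if $a_k=a$ and $t_k\ge p(a)$ otherwise. Therefore
\[
\frac{\theta_k}{d_k}-\frac{\theta_{k+1}}{d_{k+1}}=\frac{t_k}{q(b)\,d_k},
\qquad\text{and so}\qquad\sum_k\frac{t_k}{d_k}\le1 .
\]
As long as $d_k<2$, at most $2/p(a)$ steps can have $a_k\ne a$, and each of them has slope at least $q(b)$. Every other step has slope $q(b)/p(a)>1$. So $d_k$ reaches $2$ within a number of steps bounded independently of $\theta$.
\end{proof}

The code is the following.

\medskip\noindent\underline{Encoder}
\begin{enumerate}[(a)]
\item Find the least $L\ge1$ such that \eqref{eq:main}, run forward on $A_{k-L+1},\dots,A_k$, gives the same output word for all initial states.
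\item Output the last symbol of that word as $B_k$.
\end{enumerate}
\noindent\underline{Decoder}
\begin{enumerate}[(a)]
\item Find the least $L^*\ge1$ such that \eqref{eq:main}, run backward on $B_{k+L^*-1},\dots,B_k$, gives the same output word for all final states.
\item Output the symbol produced last as $A_k$.
\end{enumerate}

\begin{theorem}\label{th:iso}
Let $p,q$ be finite positive probability vectors.
\begin{enumerate}[(a)]
\item If $H(p)\ge H(q)$ and (L) holds, the encoder halts almost surely and maps the i.i.d.-$p$ process to the i.i.d.-$q$ process. In the stationary process, $\Theta_0$ is a function of $A_{<0}$.
\item If $H(p)=H(q)$ and (L), (R) hold, the decoder also halts almost surely and inverts the encoder, and $\Theta_0$ is a function of $B_{\ge0}$. Thus \eqref{eq:main} is a causal finitary isomorphism with an anticausal finitary inverse. Moreover,
\[
\Prob(L>n)+\Prob(L^*>n)=O(n^{-1/2}).
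\]
\end{enumerate}
\end{theorem}
\begin{proof}
In the stationary process, all initial states give the same output on a block of inputs exactly when the branch word on that block is full. That output is then the true block of $B$. So (a) follows from Lemmas~\ref{lem:L} and~\ref{lem:renew}(a).

For (b), reflect by $\theta\mapsto1-\theta$. This turns $\m S(p,q)^*$ into $\m S(q,p)$ with both alphabets in reverse order, and turns (R) into (L). It also changes which endpoints the intervals contain. That affects the stationary process only on a null set. It does not affect stretchability, since a finite union of intervals that misses only finitely many points is all of $\m I$. So (a) applies in the reverse direction too, and both $\m S$ and $\m S^*$ are stretchable. Finally, with $H=H(p)=H(q)$,
\[
\log\Lambda_t=\sum_{k=0}^{t-1}\big(\log p(A_k)+H\big)-\sum_{k=0}^{t-1}\big(\log q(B_k)+H\big).
\]
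Each sum is a centered random walk with bounded i.i.d. steps. Doob's inequality, applied to each separately, gives $\E\log M_n=O(\sqrt n)$, and likewise for $M^*_n$. Now apply Lemma~\ref{lem:renew}(b) in both directions.
\end{proof}

\begin{example}[Dyadic and Non-Dyadic Sources]
For $p=(\frac14,\frac14,\frac14,\frac14)$ and $q=(\frac12,\frac18,\frac18,\frac18,\frac18)$, each step prepends two bits to the binary expansion of $\Theta_k$ and then removes one or three. This is a version of Meshalkin's code \cite{mesh}. Now take $p=(\frac12,\frac12)$ and $q=(1-2t,t,t)$, where $h_b(2t)+2t=1$, so $t\approx0.1135$. With $A_k\in\{0,1\}$ the isomorphism is
\[
V_k=(A_k+\Theta_k)/2,\qquad B_k=\sigma_q(V_k),\qquad\Theta_{k+1}=\rho_q(V_k).
\]
\end{example}

\begin{example}[Monotone Codes]
Let $p\ne q$ be positive vectors on the same alphabet, with $p$ stochastically dominating $q$, and keep the natural order. Then \eqref{eq:main} forces $B_k\le A_k$. The first and last letters at which $p$ and $q$ differ give (L) and (R). So if $H(p)\ge H(q)$, we obtain a finitary factor map that is both monotone and causal. For vectors without zero entries, this answers the question of Quas and Soo \cite[Question~5]{qs} on unilateral monotone factors.
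\end{example}

\section{Lossy Coding with Feedforward}

\subsection{Motivation}

Let $Y$ be stationary and ergodic over $\m Y$, and let $d:\m X\times\m Y\to[0,\infty)$. Define
\begin{equation}\label{eq:rd}
\Rff(D)=\min\big\{I(X;Y_0\mid Y_{<0}):\ \E\,d(X,Y_0)\le D\big\},
\end{equation}
where the minimum is over conditional laws $K(x\mid Y_{\le0})$. The admissible $K$ form a bounded closed convex subset of $L^2$, on which the information is convex and continuous. So the minimum is attained whenever $D$ is feasible.

The index $W$ of a block code satisfies $H(W)\ge\sum_{k=1}^nI(W;Y_k\mid Y_{<k})$, so by convexity \eqref{eq:rd} is a lower bound on its rate. For stationary codes we use Pinsker's formula \cite{glasner}: jointly stationary finite-alphabet processes satisfy $\m H(A,Y)=\m H(A)+H(Y_0\mid Y_{<0},A)$. When $A$ is a function of $Y$, this reads
\begin{equation}\label{eq:pinsker}
\m H(A)=I(A;Y_0\mid Y_{<0}),
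\end{equation}
and the same lower bound follows. A stationary code can be approximated by finite windows and cut into blocks. So the results below also confirm that \eqref{eq:rd} is the usual operational function.

Feedforward is needed for exact attainment, as a standard argument shows. Let $Y$ be i.i.d. fair bits and $0<D<1/2$. Suppose that $X$ is a function of $A$ alone, with $\Prob(X_0\ne Y_0)\le D$ and $\m H(A)=1-h_b(D)$. By \eqref{eq:pinsker}, $Z=X\oplus Y$ satisfies $H(Z_0\mid Z_{<0},A)=h_b(D)$. So $Z$ is i.i.d. Bernoulli$(D)$ and independent of $X$. For every finite nonempty set $S$ of times,
\[
0=\E\prod_{k\in S}(-1)^{Y_k}=(1-2D)^{|S|}\,\E\prod_{k\in S}(-1)^{X_k}.
\]
Hence $X$ consists of i.i.d. fair bits, contradicting $\m H(X)\le\m H(A)<1$.

With feedforward, we keep the left side of \eqref{eq:main} and replace its right side by a posterior matching step. Writing a message symbol contracts the state by $H(p)$ bits on average, and posterior matching expands it by $I(X;Y)$ bits. At the optimal rate the exponent is again zero. The new difficulty lies with the encoder, since the reversed source may have no nonempty full words.

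\subsection{Memoryless Sources}

Fix $P_{XY}$ with positive marginals and $I=I(X;Y)>0$. Zero entries in $P_{XY}$ are allowed. Let $\beta=\min_yP_Y(y)$. Choose $y_0$ with $P_{X|Y}(\cdot|y_0)\ne P_X$, and order $\m X$ so that $P_{X|Y}(x|y_0)/P_X(x)$ is nonincreasing.

As in \cite{shayevitz,pm}, let $T_y:[0,1]\to[0,1]$ be the continuous map with $T_y(0)=0$ and slope $P_{X|Y}(x|y)/P_X(x)$ on the cell $\Pi^{P_X}_x$. Its slopes are at most $1/\beta$, and
\begin{equation}\label{eq:avg}
\sum_yP_Y(y)\,T_y(v)=v .
\end{equation}
The map $T_{y_0}$ is concave, and $T_{y_0}(v)>v$ on $(0,1)$. Let $\omega_y$ send each nonempty cell of $P_{X|Y}(\cdot|y)$ onto the corresponding cell of $P_X$ by an increasing affine map. Then $T_y\circ\omega_y$ is the identity on $\m I$.

We first use a convenient message law, with $N$ rare letters followed by one common letter:
\[
r=\Big(\frac\eta N,\dots,\frac\eta N,\,1-\eta\Big),\qquad h_b(\eta)+\eta\log N=I,\qquad 0<\eta<\tfrac12 .
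\]
Thus $H(r)=I$. As $N\to\infty$ we have $\eta\to0$ and $\eta\log N\to I$. Consider the chain that draws $C_k\sim r$ and then sets
\begin{equation}\label{eq:pm}
V_k=\psi^r_{C_k}(\Theta_k),\quad X_k=\sigma_{P_X}(V_k),\quad Y_k\sim P_{Y|X}(\cdot|X_k),\quad\Theta_{k+1}=T_{Y_k}(V_k).
\end{equation}
This is a reversible dynamical source $\m S$. Its branches are the triples $e=(c,x,y)$ that can occur, with $u_e=r(c)P_{Y|X}(y|x)$ and $v_e=P_Y(y)$. Indeed $s_e=u_e/v_e$ by Bayes' rule, and for each fixed $y$ the images partition $\m I$.

The reversed chain draws $Y_k\sim P_Y$ whatever its state, and sets
\begin{equation}\label{eq:back}
C_k=\sigma_r(\omega_{Y_k}(\Theta_{k+1})),\qquad\Theta_k=g_{Y_k}(\Theta_{k+1}),\qquad\text{where } g_y=\rho_r\circ\omega_y .
\end{equation}
So in the stationary process $C$ is i.i.d.-$r$, $Y$ is i.i.d.-$P_Y$, $(X_k,Y_k)\sim P_{XY}$, and $\lambda=I-H(r)=0$. Let $\phi_y(\theta)=T_y(\eta+(1-\eta)\theta)$ be the forward map for the common letter.

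\begin{lemma}\label{lem:expand}
For $N$ large enough, $\m S$ is stretchable. Moreover, every interval is mapped onto one of length greater than $1/2$ by some composition of the maps $\phi_y$.
\end{lemma}
\begin{proof}
Write $T=T_{y_0}$. Choose $\delta\in(0,\frac12)$ and $\kappa\in(0,1)$ such that $T(\delta+\frac12)-T(\delta)\ge(1+\kappa)/2$, and such that $T$ has slope at most $1-\kappa$ on the last cell. Choose $m\ge2$ such that $T^{m-1}(\delta)$ lies in the closure of the last cell. These choices do not depend on $N$. Take $c>0$ and $\eta$ so small that
\[
(1+\kappa)(1-\eta)\ge1+c\qquad\text{and}\qquad(1-\eta)^m>(1+c)(1-\kappa\beta^m).
\]
We claim that every $J=[s,t]$ with $0<|J|\le1/2$ is lengthened by a factor of at least $1+c$ by a composition of at most $m$ maps $\phi_y$.

If $\eta+(1-\eta)s\le\delta$, then $\phi_{y_0}$ does this, by concavity of $T$. Otherwise $\phi_{y_0}^{m-1}(J)$ lies in the closure of the last cell, since $\phi_{y_0}\ge T$. If the claim failed, we would then have $|\phi^m_{y_0}(J)|\le(1-\kappa)(1+c)|J|$, while every other composition of $m$ maps gives length at most $(1+c)|J|$. Under $m$ independent symbols drawn from $P_Y$, the mean length would be at most $(1+c)(1-\kappa\beta^m)|J|$. By \eqref{eq:avg} the mean length is $(1-\eta)^m|J|$, a contradiction.

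Iterating the claim proves the second assertion. Applying it to $[\theta,\theta+\eps]$ for small $\eps$ gives a word defined at $\theta$, of length at most $m$ and slope at least $1+c$. Concatenating a bounded number of such words proves the first assertion.
\end{proof}

\begin{lemma}\label{lem:anch}
For $N$ large enough, $\m S$ is anchored.
\end{lemma}
\begin{proof}
For (A1) take the first message letter, the first letter $x$, and any $y$ with $P_{Y|X}(y|x)>0$. For large $N$ this branch is full, fixes $0$, and has slope at most $\eta/(N\beta)<1$.

For (A2) take $g=g_{y_0}$. The map $\omega=\omega_{y_0}$ is continuous, because the letters with $P_{X|Y}(x|y_0)=0$ come last. It is convex, fixes $0$, has slopes at least $\beta$, and satisfies $\omega(\theta)<\theta$ on $(0,1)$. Hence there are $\gamma\in(0,1)$ and $\theta_1\in(0,1]$, independent of $N$, such that
\[
\omega(\theta)\le\gamma\theta\ \text{ on }[0,\theta_1),\qquad\omega'\ge1/\gamma\ \text{ on }[\theta_1,1).
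\]
Indeed, take $\theta_1=1$ if $\omega(1^-)<1$, and otherwise take the left endpoint of the last affine piece. The map $\rho_r$ has slope $N/\eta$ on $[0,\eta)$. On $[\eta,1)$ it has slope at least $1$ and satisfies $\rho_r(v)\le v$.

An orbit of $g$ that starts below $\theta_1$ therefore passes through a rare cell within $k_0=\lceil\log\eta/\log\gamma\rceil$ steps. Its slope is then at least $\beta^{k_0}N/\eta$. This exceeds $2$ for large $N$, since $\log N\sim I/\eta$. An orbit that starts in $[\theta_1,1)$ gains a factor of at least $1/\gamma$ for each step it spends there. So within a bounded time it either doubles its slope or falls below $\theta_1$ with slope at least $1$.
\end{proof}

Fix $N$ as in these two lemmas. By Lemma~\ref{lem:renew}(a), the stationary process is ergodic.

\begin{lemma}\label{lem:enc}
In the stationary process, $E_0$ is a function of $Y$.
\end{lemma}
\begin{proof}
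By Lemma~\ref{lem:expand}, and Lemma~\ref{lem:long}(a) applied to $\m S^*$, some interval $J$ has $G^*_\infty(J)=\infty$. Let $\m U_t$ be the event that all points of $J$ follow the same branches under $g_{Y_{-1}},\dots,g_{Y_{-t}}$, applied in this order. Then $\sum_{t\ge0}\Prob(\m U_t)=G^*_\infty(J)=\infty$.

Let $(\tilde\Theta,\tilde E)$ be a copy of $(\Theta,E)$, conditionally independent of it given $Y$. The joint process is stationary. The conditional law of $(\Theta_k,E_k)_{k\ge0}$ given $Y$ depends only on $Y_{\ge0}$. So $Y_{<0}$ is independent of the joint process at nonnegative times. Call $k$ a \emph{disagreement} if $E_k\ne\tilde E_k$. Suppose that the invariant event $\m B$, that some disagreement occurs, has positive probability. By Poincar\'e recurrence, on $\m B$ there is almost surely a disagreement at a nonnegative time.

By Lemma~\ref{lem:expand}, the interior $J'$ of some image $\phi_{y_\ell}\circ\cdots\circ\phi_{y_1}(J)$ has length greater than $1/2$. By monotonicity, $g_{y_1}\circ\cdots\circ g_{y_\ell}$ maps $J'$ into $J$. Conditioned on $\m B$, each copy is stationary and absolutely continuous with respect to its original ergodic law, and hence still has that law. Therefore
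\[
\Prob(\Theta_0,\tilde\Theta_0\in J'\mid\m B)\ge2|J'|-1>0 .
\]
So with positive probability both states are in $J'$ at time $0$ and a disagreement occurs at some nonnegative time. Independently of this, $(Y_{-\ell},\dots,Y_{-1})=(y_1,\dots,y_\ell)$ has positive probability, and it places both states in $J$ at time $-\ell$.

Let $\nu$ be the first nonnegative disagreement. After a time shift, we have found $j<\infty$ for which $\m E=\{\Theta_0,\tilde\Theta_0\in J,\ \nu=j\}$ has positive probability. On $\m E\cap\m U_t$, the first disagreement at or after time $-t$ is $j$. By stationarity and independence,
\[
1\ge\sum_{t\ge0}\Prob(\nu=j+t)\ge\Prob(\m E)\sum_{t\ge0}\Prob(\m U_t)=\infty .
\]
This contradiction shows that $E_0=\tilde E_0$ almost surely, which proves the lemma.
\end{proof}

The code with message law $r$ is the following.

\medskip\noindent\underline{Encoder}
\begin{enumerate}[(a)]
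\item For $n>k$, run \eqref{eq:back} on $Y_{n-1},\dots,Y_k$ from every final state $\theta\in\m I$. For each letter $c$, compute the measure of the set of $\theta$ that yield $c$ at time $k$.
\item Output as $C_k$ the letter whose measure tends to $1$ as $n\to\infty$.
\end{enumerate}
\noindent\underline{Decoder}
\begin{enumerate}[(a)]
\item Find the latest time $j\le k$ such that \eqref{eq:pm}, run with the known symbols $C_j,\dots,C_k$ and $Y_j,\dots,Y_{k-1}$, gives the same $x_j,\dots,x_k$ for all initial states.
\item Output $x_k$.
\end{enumerate}

\begin{theorem}\label{th:mem}
Let $Y$ be i.i.d.-$P_Y$, and let $P_{XY}$ be a law on finite alphabets with $I(X;Y)>0$. Let $p$ be any finite positive probability vector with $H(p)=I(X;Y)$. The code above, composed with the isomorphism of Theorem~\ref{th:iso} between $p$ and $r$, is a stationary feedforward code with the following properties:
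\begin{enumerate}[(a)]
\item The message process $A$ is i.i.d.-$p$, and $A_k$ is a function of $Y_{\ge k}$.
\item $X_k$ is a finitary function of $(A_{\le k},Y_{<k})$, and $(X_k,Y_k)\sim P_{XY}$.
\end{enumerate}
In particular, every point of the rate-distortion curve with positive rate is attained.
\end{theorem}
\begin{proof}
The state $\Theta_n$ is uniform and independent of $Y_{<n}$. So the measures computed by the encoder are $\Prob(C_k=c\mid Y_{<n})$. By martingale convergence and Lemma~\ref{lem:enc}, they tend to $\mathbf 1\{C_k=c\}$. The decoder halts by Lemmas~\ref{lem:anch} and~\ref{lem:renew}(a). It outputs $X_k$, since the true state is among those it tries. Finally, $r$ is not uniform, so after sorting the two alphabets Theorem~\ref{th:iso}(b) applies to $(p,r)$. It makes $A_k$ a function of $C_{\ge k}$, and $C_k$ a finitary function of $A_{\le k}$.
\end{proof}

\begin{example}[Quaternary Source and Hamming Distortion]
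Let $Y$ be uniform on four letters, and let $D\approx0.1893$ solve $h_b(D)+D\log3=1$. Then $\Rff(D)=1$. With $p=(\frac12,\frac12)$, the encoder emits exactly one fair bit per source symbol, and the error probability of each reproduction is exactly $D$.
\end{example}

\subsection{Sources with Memory}\label{sec:memory}

Now let $Y$ be any stationary ergodic source. Let $K$ attain \eqref{eq:rd} with $I=\Rff(D)>0$, and fix a finite positive $p$ with $H(p)=I$. A general ergodic source provides no quantitative estimates. We therefore use a Baire category argument, in the manner of Burton, Keane and Serafin \cite{bks}, over a family of codes of the form \eqref{eq:back}.

Put $K_k=K(\cdot\mid Y_{\le k})$ and $Q_k=\E[K_k\mid Y_{<k}]$. Let $\omega_k$ send each nonempty cell of $K_k$ onto the corresponding cell of $Q_k$ by an increasing affine map. The family has two parameters.
\begin{itemize}
\item A probability vector $r$ on $\{1,2,\dots\}$, zeros allowed, with $H(r)\le I$ and $r(1)>p(1)$. Here $p(1)$ is the first entry of $p$. These vectors form a space $\m R$ under the $\ell^1$ metric. Entropy is lower semicontinuous, so $\m R$ is a nonempty open subset of a complete metric space.
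\item A function $\alpha(Y_{<0},\theta)$ with values in $\m I$. Call it \emph{simple} if, as a measurable function of $Y_{<0}$, it selects one of finitely many interval exchanges of $\m I$. Let $\m A$ be the $L^1$ closure of the simple functions, with $\theta$ uniform and independent of $Y$. For every $\alpha\in\m A$, the variable $\alpha(Y_{<0},\theta)$ is again uniform and independent of $Y_{<0}$.
\end{itemize}
For $(r,\alpha)\in\m R\times\m A$ consider the backward recursion
\begin{equation}\label{eq:gen}
V_k=\omega_k(\Theta_{k+1}),\quad X_k=\sigma_{Q_k}(V_k),\quad C_k=\sigma_r(V_k),\quad\Theta_k=\alpha(Y_{<k},\rho_r(V_k)).
\end{equation}
Suppose that $\Theta_{k+1}$ is uniform and independent of $Y_{\le k}$. Then $X_k$ has law $K_k$ given $Y_{\le k}$. Given $(X_k,Y_{\le k})$, the point $V_k$ is uniform on a cell determined by $(X_k,Y_{<k})$. So $V_k$ is uniform and independent of $Y_{<k}$. It follows that $C_k,\Theta_k,Y_{<k}$ are independent, with $C_k\sim r$ and $\Theta_k$ uniform.

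Starting at later and later times thus defines a stationary process. In it $C$ is i.i.d.-$r$, and $C_{>0}$ is independent of $(\Theta_1,Y_{\le0})$. Also $C_{\le0}$ is a function of $(V_0,Y_{<0})$, and $V_0$ is independent of $Y_0$ given $(X_0,Y_{<0})$. Consequently
\begin{align}
\Prob(Y_0=y\mid Y_{<0},X_0,C)&=\Prob(Y_0=y\mid Y_{<0},X_0),\label{eq:ci1}\\
\Prob(Y_0=y\mid Y_{<0},C)&=\Prob(Y_0=y\mid Y_{<0},C_{\le0}).\label{eq:ci2}
\end{align}

Separately, the recursion \eqref{eq:main} with $q=r$ defines a stationary process even when $r$ has infinite support. Denote its input, state and output by $A',\Theta',C'$. Set
\[
\Delta_1(r,\alpha)=\E\Var(\Theta_0\mid Y),\qquad\Delta_2(r)=\E\Var(\Theta'_0\mid A'_{<0})+\E\Var(\Theta'_0\mid C'_{\ge0}).
\]
We seek a common zero of these functions. Both are upper semicontinuous. Indeed, one step of \eqref{eq:gen} is a measure-preserving map $(Y_{\le0},\Theta_1)\mapsto(Y_{\le-1},\Theta_0)$, which is continuous in $(r,\alpha)$ in the sense of convergence in probability. By Lusin's theorem, compositions of measure-preserving maps inherit this continuity. So $\E(\Theta_0-h(Y_{<n}))^2$ is continuous for each $n$ and each bounded $h$, and $\Delta_1$ is the infimum of these functions. The same argument, with finite windows of $A'$ and $C'$, applies to $\Delta_2$.

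To make $\Delta_1$ small we first allow a rare random dither, an idea taken from randomized posterior matching \cite{rpm}. Fix $\gamma\in(0,1)$. A \emph{dither} is the identity with probability $1-\gamma$. Otherwise it chooses $N\ge1$ with probability $2^{-N}$, permutes the $N$ equal subintervals of $\m I$ uniformly at random, and then rotates $\m I$ by a uniform angle. Let $U_k$ be i.i.d. dithers independent of $Y$. In the \emph{dithered recursion}, the last formula in \eqref{eq:gen} becomes $\Theta_k=U_k(\alpha(Y_{<k},\rho_r(V_k)))$. Write it as $\Theta_k=g_k(\Theta_{k+1})$. As before there is a stationary process, in which $\Theta_n$ is uniform and independent of $(Y_{<n},U_{<n})$.

\begin{lemma}\label{lem:dither}
Let $r$ have finite support with $H(r)<I$, and let $\alpha$ be simple. In the stationary dithered process, $\Theta_0$ is a function of $(Y,U)$.
\end{lemma}
\begin{proof}
The logarithm of the slope of $g_k$ at $\Theta_{k+1}$ is
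\[
\log Q_k(X_k)-\log K_k(X_k)-\log r(C_k).
\]
This is an integrable function of $(Y_{\le k},\Theta_{k+1})$ with mean $H(r)-I<0$. Its ergodic averages converge to this mean. To see this, note that given $Y$ the states form a backward Markov chain, which restarts from the uniform law with probability $\gamma$ at every step. So for bounded functions the conditional covariances decay geometrically. The limit of the averages is then an invariant function of $Y$, hence constant. Truncation extends this to integrable functions.

The map $g_k$ is affine between its break points, among which we count $0$ and $1$. Their number has finite mean, and they are independent of the uniform variable $\Theta_{k+1}$. So $\Theta_{k+1}$ is almost surely never a break point. By the Borel--Cantelli lemma, its distance from them exceeds $k^{-2}$ for all but finitely many $k<0$. Since the products of slopes decay exponentially, each time $k$ has an almost surely positive radius $\delta_k=\delta(\Theta_k,Y_{<k},U_{<k})$ with the following property: the backward orbit of every point within $\delta_k$ of $\Theta_k$ is asymptotic to that of $\Theta_k$. We take $\delta_k$ smaller than the distance from $\Theta_k$ to $\{0,1\}$. Let $N_k$ be the least $N$ with $\Prob(\delta_k>2/N\mid Y_{<k})\ge1/2$.

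Let $\tilde\Theta$ be a copy of $\Theta$, conditionally independent of it given $(Y,U)$. Let $\m C$ be the event that $|\Theta_k-\tilde\Theta_k|\to0$ as $k\to-\infty$. Let $\m G_k$ be the $\sigma$-field generated by $Y$ and $(\Theta_j,\tilde\Theta_j,U_j)_{j>k}$. The dithers $U_{\le k}$ are independent of $\m G_k$, and the two points to which $U_k$ is applied are $\m G_k$-measurable. With conditional probability at least $\gamma2^{-N_k}/N_k!$, the dither $U_k$ uses $N_k$ subintervals and places these points in equal or adjacent ones. The rotation then makes $\Theta_k$ uniform, with $\tilde\Theta_k$ within $2/N_k$ of it on the circle. Therefore
\[
\Prob(\m C\mid\m G_k)\ge\gamma\,2^{-N_k-1}/N_k!\,.
\]
The right side is positive and stationary, so almost surely it does not tend to $0$ as $k\to-\infty$. By L\'evy's zero-one law, $\Prob(\m C)=1$. Stationarity then gives $\Theta_0=\tilde\Theta_0$.
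\end{proof}

\begin{lemma}\label{lem:baire}
There is a pair $(r,\alpha)\in\m R\times\m A$ with $\Delta_1(r,\alpha)=\Delta_2(r)=0$.
\end{lemma}
\begin{proof}
By Baire's theorem it suffices to show that the open sets $\{\Delta_1<\eps\}$ and $\{\Delta_2<\eps\}$ are dense for every $\eps>0$. Finitely supported vectors with $H(r)<I$ are dense in $\m R$: merge a tail into the first letter, and if necessary move a little mass to a most likely letter. Fix such an $r$ and a simple $\alpha$.

For $\Delta_2$, multiply $r$ by $1-\eta$ and append $N$ letters of mass $\eta/N$. For large $N$ we can choose $\eta$ to make the entropy exactly $I$, with $\eta\to0$ as $N\to\infty$. The new vector is close to $r$. Its first cell is longer than that of $p$, and its last nonempty cell is shorter than that of $p$. By Theorem~\ref{th:iso}, $\Delta_2$ vanishes there.

For $\Delta_1$, let $\zeta(Y_{<n},U_0,\dots,U_{n-1})$ be the variance of $g_0\circ\cdots\circ g_{n-1}(\theta)$ for uniform $\theta$. This is the conditional variance of $\Theta_0$ given $(Y_{<n},U_{<n})$. By Lemma~\ref{lem:dither}, $\E\zeta<\eps/4$ for some $n$. Draw a table of independent dithers $U(b)$, $b\in\m Y^\ell$, and put
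\[
\tilde\alpha(Y_{<0},\cdot)=U(Y_{-\ell},\dots,Y_{-1})\circ\alpha(Y_{<0},\cdot).
\]
For each table, $\tilde\alpha$ is simple. The source is ergodic with $\m H(Y)\ge I>0$, so its past is almost surely not periodic. Hence for large $\ell$, the $n$ windows $(Y_{k-\ell},\dots,Y_{k-1})$, $0\le k<n$, are distinct with probability at least $1-\eps/4$. When they are distinct, the table supplies independent dithers. So the average of $\Delta_1(r,\tilde\alpha)$ over tables is less than $\eps/2$. The average of $\|\tilde\alpha-\alpha\|_1$ is at most $\gamma$. By Markov's inequality, some table has both $\Delta_1(r,\tilde\alpha)<\eps$ and $\|\tilde\alpha-\alpha\|_1\le2\gamma$. Since $\gamma$ was arbitrary, this proves density.
\end{proof}

\begin{theorem}\label{th:erg}
Let $Y$ be a stationary ergodic source and $d$ a single-letter distortion measure, over finite alphabets, and suppose that $0<\Rff(D)<\infty$. For every finite positive probability vector $p$ with $H(p)=\Rff(D)$, there is a stationary feedforward code whose message process is i.i.d.-$p$ and whose distortion is at most $D$.
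\end{theorem}
\begin{proof}
Take $(r,\alpha)$ from Lemma~\ref{lem:baire}. Since $\Delta_1=0$, the process $C$ in \eqref{eq:gen} is a function of $Y$. Since $\Delta_2=0$, the recursion \eqref{eq:main} is a causal isomorphism from the i.i.d.-$p$ process to the i.i.d.-$r$ process. Let $A$ be the preimage of $C$. Then $A$ is an i.i.d.-$p$ function of $Y$, it generates the same $\sigma$-field as $C$, and $A_{\le0}$ determines $C_{\le0}$. By \eqref{eq:pinsker} and \eqref{eq:ci1},
\[
H(Y_0\mid Y_{<0},C)=\m H(Y)-I=H(Y_0\mid Y_{<0},X_0)=H(Y_0\mid Y_{<0},X_0,C).
\]
So $Y_0$ and $X_0$ are independent given $(Y_{<0},C)$. Together with \eqref{eq:ci1} and \eqref{eq:ci2}, this yields
\[
\Prob(Y_0=y\mid Y_{<0},C_{\le0})=\Prob(Y_0=y\mid Y_{<0},X_0).
\]
The decoder can compute the left side from $(A_{\le0},Y_{<0})$. It outputs the first letter that minimizes the expected distortion under this law. Its distortion is therefore at most $\E\,d(X_0,Y_0)\le D$.
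\end{proof}

\section{Conclusions}

Feeding the message into a dynamical source at every step, at the rate that makes the Lyapunov exponent vanish, turns the source model into an exactly optimal stationary code. For finite-alphabet memoryless sources this gives explicit lossy codes and the isomorphism \eqref{eq:main}. For finite-alphabet ergodic sources it shows that every positive-rate point of the feedforward rate-distortion curve is attained. The lossy encoders may depend on infinitely many source symbols, and we have not bounded how well finite windows approximate them. It also remains to replace the category argument by an explicit construction for Markov sources, and to decide whether exact attainment holds for sources with memory when the feedforward is delayed by more than one step.

\end{document}
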